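# The Spectrum of the Nyström Error: Horn's Problem for Schur Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the Nyström method is the Schur complement of the sample matrix. We determine all the relations between the spectra of a matrix $M$, of a non-singular $s\times s$ sample $A_M$, and of the error $E_M$. This is done for the singular values of general matrices, and for the eigenvalues of Hermitian, possibly indefinite, matrices with a principal sample. For non-singular $M$ of order $n$, with the inertias fixed in the Hermitian case, the logarithms of the moduli fill a convex polyhedral cone. The cone is the same over $\mathbb R$ and $\mathbb C$. It is cut out by Schur's determinant formula and an explicit recursive list of inequalities, as in Horn's conjecture for sums of Hermitian matrices. It is also described by a linear program of size $O(n^2)$. Rectangular and singular matrices reduce to this case. As an application, we find the exact range of the pair $(\sigma_s(A_M),\|E_M\|_2)$ for non-singular $M$ with given singular values and $2\le s\le n-2$.

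Keywords: {Nyström, Schur complement, SVD, EVD, Horn's problem, indefinite matrices}

## 1 Introduction

Many algorithms compress a large matrix by reading a few of its rows and columns. The simplest is the Nyström method, also called cross or skeleton approximation. It selects a non-singular $s\times s$ submatrix $A_M$ of $M$, the sample, and returns the rank-$s$ matrix $\hat M$ that agrees with $M$ on the sampled rows and columns. Apart from zero rows and columns, $M-\hat M$ is the Schur complement $E_M$ of the sample.

Nemtsov, Averbuch and Schclar [18] used this method to approximate the SVD and the EVD of general matrices. They bounded its error in terms of the smallest singular value $\sigma_s(A_M)$, observed a nearly linear relation between the two quantities in log-log plots, and asked for a formal account of it. Behind this lies a more basic question: *which spectra can $M$, $A_M$ and $E_M$ have simultaneously?* The answer contains every error bound that can be stated in terms of the spectra of the matrix and its sample.

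Later error analyses of the method concern well-chosen samples or use the singular vectors of $M$ ([4, 19]; see the survey [8]). Matrix analysis supplies necessary conditions, such as additivity of inertia, interlacing and majorization ([16, 20, 21, 23]). To our knowledge, no complete set of conditions has been given for singular values or for indefinite matrices. In both settings the error can be arbitrarily larger than the matrix itself.

In this paper, we give the complete set of conditions. Suppose first that $M$ is non-singular. We prove that taking logarithms turns the problem exactly into an additive one (Theorems 3.2 and 4.1). For singular values, the logarithms for $M$, $A_M$ and $E_M$ are precisely the possible eigenvalues of
$$H,\qquad H_{11}-XX^*,\qquad H_{22}+X^*X,$$
where $H$ is Hermitian and $X$ is arbitrary. We then solve this problem by a recursive list of inequalities (Theorem 5.4). An inequality is on the list when its indices themselves solve a smaller problem of the same kind. Theorem 4.3 covers matrices of any shape and rank, so that only the sample has to be non-singular.

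In addition, we answer the question of [18] for non-singular $M$ of order $n$ and $2\le s\le n-2$. For given singular values of $M$, the possible points of their log-log plot form a polygon defined by six inequalities (Corollary 6.3).

The paper is organized as follows. Section 2 fixes the notation, states the known results that we use and introduces the additive problem. Section 3 treats Hermitian matrices and section 4 treats general matrices. Section 5 derives the inequalities. Section 6 applies them to the Nyström error.

## 2 Preliminaries

### 2.1 Nyström Matrix Form

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write
$$M=\begin{bmatrix}A_M&B_M\\ F_M&C_M\end{bmatrix},\qquad E_M=C_M-F_MA_M^{-1}B_M,\qquad M-\hat M=\begin{bmatrix}0&0\\0&E_M\end{bmatrix}.$$
The sample $A_M$ is always non-singular, and we drop the subscript $M$ in proofs. The rank of $M$ is the sum of the ranks of $A_M$ and $E_M$. For Hermitian $M$ the same holds for the inertia. Except in section 4.2, $M$ is non-singular of order $n=s+t$, and then
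$$\det M=\det A_M\det E_M,\qquad (M^{-1})_{22}=E_M^{-1}.\tag{1}$$
These facts can be found in [23].

We handle two cases with one notation. In the *Hermitian case* the index $\omega$ runs over the signs $+$ and $-$. In the *general case* it takes the single value $0$, with $-0=0$.

**Definition 2.1 (Log-Spectrum).** A *type* is a family $d=(s_\omega,t_\omega)_\omega$ of non-negative integers. We put $n_\omega=s_\omega+t_\omega$ and denote the sums over $\omega$ by $s,t,n$. A *point* $z=(a,b,c)$ of type $d$ consists of non-increasing vectors $a^\omega\in\mathbb R^{s_\omega}$, $b^\omega\in\mathbb R^{t_\omega}$ and $c^\omega\in\mathbb R^{n_\omega}$.

In the general case, the *log-spectrum* $z(M)=(a,b,c)$ lists the logarithms of the non-zero singular values of $A_M$, $E_M$ and $M$, respectively. In the Hermitian case, $a^\omega,b^\omega,c^\omega$ list the logarithms of the moduli of their eigenvalues of sign $\omega$. The set of log-spectra of type $d$ of non-singular matrices over $\mathbb F$ is denoted by $\mathcal S_{\mathbb F}(d)$.

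We write $\operatorname{tr}a$ for the sum of all the entries of $a$. By Eq. (1), $\mathcal S_{\mathbb F}(d)$ lies in the hyperplane
$$\mathcal T=\{\operatorname{tr}a+\operatorname{tr}b=\operatorname{tr}c\}\subset\mathbb R^{2n}.$$

### 2.2 Related Work on Horn's Problem

Non-increasing vectors $(u,v;w)$ in $\mathbb R^k$ form a *Horn triple* if they are the spectra of two Hermitian matrices and of their sum. For integral $u$, let $V_u$ be the irreducible representation of $GL_k(\mathbb C)$ with highest weight $u$. We use three known results.

**(K1)** Every Horn triple is realized by real symmetric matrices. The Horn triples form the projection of a rational polyhedral cone, the cone of hives, with $O(k^2)$ variables and constraints. An integral triple is a Horn triple if and only if $V_w$ occurs in $V_u\otimes V_v$ ([13, 15]; see [9]).

**(K2)** $(u,v;w)$ is a Horn triple if and only if $u,v,w$ are the logarithms of the singular values of two real non-singular matrices and of their product ([14] over $\mathbb C$, [1] over $\mathbb R$).

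**(K3)** Attach a vector space to each vertex of a directed graph without oriented cycles. The product of the general linear groups of these spaces acts on the polynomials in a tuple of linear maps, one for each arrow. Let $\mu$ be an integral highest weight and let $k\ge1$. If the representation of weight $k\mu$ occurs in these polynomials, then so does that of weight $\mu$. This is the saturation theorem of [7], applied after attaching a flag to every vertex; see also [2].

Two neighbouring cases of our problem are known. For positive definite $M$, the passage to an additive problem is an instance of the linearization of Poisson actions [1]. The additive problem is then that of the two diagonal blocks of a Hermitian matrix [17]. For elimination with scalar pivots, the analogous statement belongs to van den Ban's convexity theorem [22], which allows indefinite forms.

Our main step is the linearization for blocks of arbitrary inertia in section 3. It adapts Horn's observation [10] that spectral maps are critical only at reducible matrices. Section 4.1 uses the link between Schur complements and QR factors that also underlies [5]. Section 5 applies to our additive problem the method developed in [2, 6, 11, 13].

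### 2.3 The Additive Problem

Let $\lambda(\cdot)$ denote the eigenvalues in non-increasing order.

**Definition 2.2 (Additive Cone).** $\mathcal L(d)$ is the set of points of the form
$$a^\omega=\lambda\big(H^\omega_{11}-X^\omega (X^\omega)^*\big),\qquad b^\omega=\lambda\big(H^\omega_{22}+(X^{-\omega})^*X^{-\omega}\big),\qquad c^\omega=\lambda(H^\omega).\tag{2}$$
Here $H^\omega$ is Hermitian with diagonal blocks of orders $s_\omega$ and $t_\omega$, and $X^\omega\in\mathbb C^{s_\omega\times t_{-\omega}}$.

**Lemma 2.3.** A point $z$ lies in $\mathcal L(d)$ if and only if there are a number $\kappa$ and non-increasing vectors $u^\omega\in\mathbb R^{s_\omega}$, $v^\omega\in\mathbb R^{t_\omega}$, $x^\omega\in\mathbb R^{\min(s_\omega,t_{-\omega})}$ such that $u^\omega+\kappa$, $v^\omega+\kappa$, $x^\omega$ are non-negative and
$$(u^\omega+\kappa,\ v^\omega+\kappa;\ c^\omega+\kappa),\qquad (a^\omega,x^\omega;u^\omega),\qquad (v^\omega,x^{-\omega};b^\omega)\tag{3}$$
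are Horn triples, short vectors being padded with zeros. Moreover:

1. $\mathcal L(d)$ is the projection of a rational polyhedral cone with $O(n^2)$ variables and constraints.
2. The matrices in Eq. (2) can be taken real.
3. A point of the general case lies in $\mathcal L$ if and only if its *double* does. The double is the point of the Hermitian case that uses the same three vectors for both signs.

*Proof.* Given Eq. (2), let $u^\omega,v^\omega$ be the spectra of the diagonal blocks of $H^\omega$, and let $x^\omega$ be the squared singular values of $X^\omega$. For large $\kappa$ write $H^\omega+\kappa\,\mathrm{Id}=Z^*Z$ with $Z=[Z_1\ Z_2]$ square. The identity $ZZ^*=Z_1Z_1^*+Z_2Z_2^*$ gives the first triple. The other two are immediate.

Conversely, (K1) lets us reverse this step and obtain a real $H^\omega$. It also gives real positive semidefinite $D_1,D_2$, both with padded spectrum $x^\omega$, such that $\lambda(H^\omega_{11}-D_1)=a^\omega$ and $\lambda(H^{-\omega}_{22}+D_2)=b^{-\omega}$. Since $D_1$ and $D_2$ have the same non-zero eigenvalues, there is a real $X^\omega$ with $X^\omega(X^\omega)^T=D_1$ and $(X^\omega)^TX^\omega=D_2$. This proves the equivalence and claim 2. Claim 1 follows from (K1).

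For claim 3, a solution of (3) in the general case can be used for both signs. Conversely, average a solution for the double with the solution obtained by exchanging the signs. By convexity the result is a solution, and it does not depend on $\omega$. ∎

## 3 Spectra of Hermitian Matrices

We first show that all the moduli in a log-spectrum can be raised to a common positive power. It then suffices to study matrices whose eigenvalues are close to $\pm1$.

**Lemma 3.1.** In the Hermitian case with $s,t\ge1$, the set $\mathcal S_{\mathbb F}(d)$ is closed, is invariant under multiplication by positive numbers, and has non-empty interior in $\mathcal T$.

*Proof.* If $z(M_k)$ converges, then the $M_k$ are bounded and the eigenvalues of $M_k$ and of their samples stay away from zero. Any limit point of the $M_k$ realizes the limit. Hence the set is closed.

Suppose that $M$, $A$ and $E$ have simple eigenvalues. Then $z(\cdot)$ is a smooth map into $\mathcal T$ near $M$. Consider a linear relation between the differentials of its coordinates. It has the form
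$$\operatorname{tr}(G_MM^{-1}\dot M)=\operatorname{tr}(G_AA^{-1}\dot A)+\operatorname{tr}(G_EE^{-1}\dot E)\qquad\text{for all Hermitian }\dot M.$$
Here $G_M,G_A,G_E$ are Hermitian matrices that are diagonal in the eigenbases of $M,A,E$, and their eigenvalues are the coefficients of the relation. Put
$$P=\begin{bmatrix}\mathrm{Id}\\0\end{bmatrix},\qquad L=\begin{bmatrix}-A^{-1}B\\ \mathrm{Id}\end{bmatrix}.$$
Then $P^*MP=A$, $L^*ML=E$ and $P^*ML=0$. Also $\dot A=P^*\dot MP$ and $\dot E=L^*\dot ML$. The relation therefore reads
$$G_MM^{-1}=PG_AA^{-1}P^*+LG_EE^{-1}L^*.$$
Multiplication on the right by $MP$ and by $ML$ gives $G_MP=PG_A$ and $G_ML=LG_E$. Since $G_M$ is Hermitian and commutes with $M$, we obtain
$$G_M=\operatorname{diag}(G_A,G_E),\qquad G_AB=BG_E.\tag{4}$$
A scalar $G_M$ corresponds to the equation of $\mathcal T$. Thus $z(\cdot)$ is a submersion at $M$ unless some relation has a non-scalar $G_M$.

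If $G_M$ is not scalar, one of its eigenspaces splits off a proper direct summand of $M$ that is compatible with the block partition. Eq. (1) for this summand says that the sum of a proper non-empty set of entries of $c$ equals the sum of some entries of $a$ and $b$. These equations define finitely many proper linear hyperplanes of $\mathcal T$.

Call a point of $\mathcal T$ *generic* if its six vectors are strictly decreasing and it lies on none of these hyperplanes. The generic points form a finite disjoint union of open convex cones, which we call chambers. The map $z(\cdot)$ is a submersion at every matrix with generic log-spectrum. Hence the intersection of $\mathcal S_{\mathbb F}(d)$ with a chamber is both open and closed in the chamber. So $\mathcal S_{\mathbb F}(d)$ contains every chamber that it meets.

It remains to show that generic points are dense in $\mathcal S_{\mathbb F}(d)$. Given $M$, perturb it so that $M,A,E$ have simple eigenvalues. Then perturb $B$ slightly, keeping $A$ and $E$ fixed, so that $B$ has no zero entry in the eigenbases of $A$ and $E$. Now Eq. (4) forces $G_M$ to be scalar. Thus $z(\cdot)$ is a submersion at the perturbed matrix and takes generic values arbitrarily near it.

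Therefore $\mathcal S_{\mathbb F}(d)$ is the closure of a union of chambers. It is non-empty because there are diagonal matrices of every type. ∎

**Theorem 3.2.** In the Hermitian case, $\mathcal S_{\mathbb R}(d)=\mathcal S_{\mathbb C}(d)=\mathcal L(d)$ for every type $d$.

*Proof.* If $t=0$ or $s=0$, all three sets are given by $c=a$ or by $c=b$. Let $s,t\ge1$.

Consider Hermitian matrices $M=M_\tau$, along a sequence $\tau\downarrow0$, for which the following limits exist:
$$M\to\Theta,\qquad \tau^{-1}\log|M|\to H,\qquad (2\tau)^{-1/2}B\to N.\tag{5}$$
Here $|M|=(M^2)^{1/2}$. Then $\Theta=\operatorname{diag}(\Theta_1,\Theta_2)$ is a Hermitian involution that commutes with $H$, and
$$M^{\pm2}=\mathrm{Id}\pm2\tau H+o(\tau).$$
The $(1,2)$ block of $M^2$ gives $AB+BC=O(\tau)$, so $\Theta_1N+N\Theta_2=0$. The $(1,1)$ block of $M^2$ is $A^2+BB^*$. Since $M^{-1}=M+O(\tau)$, Eq. (1) shows that $E\to\Theta_2$ and that the $(2,2)$ block of $M^{-2}$ is $E^{-2}+B^*B+o(\tau)$. Consequently,
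$$\tau^{-1}\log|A|\to H_{11}-NN^*,\qquad \tau^{-1}\log|E|\to H_{22}+N^*N.$$

Pass to orthonormal eigenbases of $\Theta_1$ and $\Theta_2$. The relation $\Theta H=H\Theta$ says exactly that $H=H^+\oplus H^-$. The relation $\Theta_1N=-N\Theta_2$ says exactly that $N$ consists of two blocks $X^\omega$, which map the $(-\omega)$-eigenspace of $\Theta_2$ to the $\omega$-eigenspace of $\Theta_1$. The positive and negative spectral projections of $A,E,M$ converge to those of $\Theta_1,\Theta_2,\Theta$. Hence $z(M_\tau)/\tau$ converges to the point given by Eq. (2).

Now let $z\in\mathcal S_{\mathbb F}(d)$. By Lemma 3.1 there is $M_\tau$ with $z(M_\tau)=\tau z$ for every $\tau>0$. We have $BB^*=(M^2)_{11}-A^2=O(\tau)$. Thus the three quantities in Eq. (5) are bounded, and they converge along a subsequence. It follows that $z\in\mathcal L(d)$.

Conversely, let $z\in\mathcal L(d)$. Assemble real $\Theta,H,N$ from real matrices in Eq. (2). The matrix $Z=\left[\begin{smallmatrix}0&N\\N^T&0\end{smallmatrix}\right]$ anticommutes with $\Theta$, so $U=\exp(\sqrt{\tau/2}\,Z\Theta)$ is orthogonal. The real symmetric matrices
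$$M_\tau=U\,\Theta\exp(\tau H)\,U^T=\Theta+\sqrt{2\tau}\,Z+O(\tau)$$
satisfy Eq. (5). Hence $z(M_\tau)/\tau\to z$, and Lemma 3.1 gives $z\in\mathcal S_{\mathbb R}(d)$. ∎

## 4 Spectra of General Matrices

### 4.1 Singular Values of Non-Singular Matrices

**Theorem 4.1.** In the general case, $\mathcal S_{\mathbb R}(d)=\mathcal S_{\mathbb C}(d)=\mathcal L(d)$ for every type $d$.

*Proof.* Again we may assume $s,t\ge1$. The Hermitian matrix $\left[\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right]$ has the principal submatrix $\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$, whose Schur complement is $\left[\begin{smallmatrix}0&E\\E^*&0\end{smallmatrix}\right]$. Its log-spectrum is the double of $z(M)$. By Theorem 3.2 and Lemma 2.3, $z(M)\in\mathcal L(d)$.

Conversely, let $u,v,x$ solve (3) for $z=(a,b,c)$. Theorem 3.2, with no negative eigenvalues, gives a real positive definite matrix with log-spectrum $(2u,2v,2c)$. Let $R^TR$ be its Cholesky factorization, and let $R_1,R_2$ be the diagonal blocks of $R$. The logarithms of the singular values of $R_1,R_2,R$ are $u,v,c$.

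By (K2) there are real $W_1,W_2$ of orders $s,t$, both with singular values $\exp(-x_i)$ padded with ones, such that the logarithms of the singular values of $W_1R_1$ and $W_2^{-T}R_2$ are $a$ and $b$. By the CS decomposition, $W_1$ and $W_2$ are the diagonal blocks of an orthogonal matrix $W$. Put $M=WR$. Then $A=W_1R_1$ and
$$E^{-1}=(R^{-1}W^T)_{22}=R_2^{-1}W_2^T.$$
Hence $z(M)=z$. ∎

### 4.2 Rectangular and Singular Matrices

We write $a\preceq_k\tilde a$ if $\tilde a^\omega_i\ge a^\omega_i\ge\tilde a^\omega_{i+k}$ for all $\omega$ and $i$, where entries beyond the end of a vector are $-\infty$. This relation is the $k$-fold composition of $\preceq_1$. The intermediate vectors can be taken to be $\max(a^\omega_i,\tilde a^\omega_{i+j})$ for $0\le j\le k$. The *defect* of a square contraction $D$ is the rank of $\mathrm{Id}-D^*D$.

**Lemma 4.2.** Let $\tilde A$ be a non-singular Hermitian matrix over $\mathbb F$, and let $\tilde a^\pm$ be the logarithms of the moduli of its eigenvalues. As $D$ ranges over the non-singular contractions over $\mathbb F$ of defect at most $k$, the corresponding vectors $a^\pm$ of $D\tilde AD^*$ range over all $a\preceq_k\tilde a$.

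*Proof.* The case $k=0$ is trivial. For $k\ge1$, the contractions of defect at most $k$ are the products of $k$ contractions of defect at most one. So let $k=1$. Then $(D^*D)^{-1}=\mathrm{Id}+ww^*$ with $w$ arbitrary. Take $\tilde A^{-1}=\operatorname{diag}(\tilde\mu_i)$. The reciprocals $\mu_i$ of the eigenvalues of $D\tilde AD^*$ are the eigenvalues of $\tilde A^{-1}(\mathrm{Id}+ww^*)$. Therefore
$$\prod_i\frac{\zeta-\mu_i}{\zeta-\tilde\mu_i}=1-\sum_i\frac{\tilde\mu_i|w_i|^2}{\zeta-\tilde\mu_i}.$$
Suppose that the poles are distinct and all $w_i\ne0$. On each half-line, moving away from the origin, every pole is followed by a zero before the next pole is reached. This accounts for all the zeros and gives $a\preceq_1\tilde a$ with strict inequalities.

Conversely, if the $\mu_i$ alternate with the poles in this way, the residue of the left side at $\tilde\mu_i$ has the sign of $-\tilde\mu_i$. It then determines a real $w_i$. The remaining cases follow by continuity and the compactness of the set of contractions. ∎

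**Theorem 4.3.** Let $z=(a,b,c)$ be a point of type $d$, and let $m_1,m_2\ge n$. In the general case put $k=m_1+m_2-2n$. In the Hermitian case let $m_1=m_2$ and put $k=m_1-n$. Then $z$ is the log-spectrum of an $m_1\times m_2$ matrix over $\mathbb F$ of rank $n$, with a non-singular sample, if and only if there is $\tilde a$ such that
$$(\tilde a,b,c)\in\mathcal L(d)\qquad\text{and}\qquad a\preceq_k\tilde a.$$

*Proof.* Write $M=T_1\tilde MT_2^*$, where $\tilde M$ is non-singular of order $n$ and the $T_i$ have orthonormal columns. In the Hermitian case take $T_1=T_2$. After a unitary change of the columns,
$$T_i=\begin{bmatrix}D_i&0\\Y_i&Z_i\end{bmatrix}$$
with $D_i$ of order $s$. Then $A_M=D_1A_{\tilde M}D_2^*$, so all three factors are non-singular. The block LU factorization of $\tilde M$ gives $E_M=Z_1E_{\tilde M}Z_2^*$.

The columns of $Z_i$ are orthonormal, so $M$ and $\tilde M$ have the same $b$ and $c$. The columns of $Y_i$ are orthogonal to those of $Z_i$, so $\mathrm{Id}-D_i^*D_i=Y_i^*Y_i$ has rank at most $m_i-n$. Conversely, every contraction of defect at most $m_i-n$ can be completed to such a $T_i$.

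The result follows from Theorems 3.2 and 4.1 and Lemma 4.2. In the general case the lemma is used twice, first for $A_{\tilde M}A_{\tilde M}^*$ and then for $(D_1A_{\tilde M})^*(D_1A_{\tilde M})$. ∎

### 4.3 Eigenvalues of Non-Hermitian Matrices

For the eigenvalues of general square matrices there are no inequalities at all.

**Proposition 4.4.** Let $\chi_A,\chi_E,\chi_M$ be monic complex polynomials of degrees $s,t\ge1$ and $s+t$, with $\chi_M(0)=\chi_A(0)\chi_E(0)\ne0$. Then they are the characteristic polynomials of $A_M,E_M,M$ for some complex matrix $M$.

*Proof.* Factor $\chi_A\chi_E-\chi_M=\zeta\,p(\zeta)q(\zeta)$ with $\deg p<s$ and $\deg q<t$. Let $A,E$ be the companion matrices of $\chi_A,\chi_E$. They have cyclic vectors, so there are vectors $f,g,f',g'$ with
$$g^TA^{-1}(\zeta-A)^{-1}f=p/\chi_A,\qquad g'^T(\zeta-E)^{-1}f'=q/\chi_E.$$
Put $B=fg'^T$, $F=f'g^T$ and $C=E+FA^{-1}B$. Then
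$$\det(\zeta-M)=\chi_A\det\big(\zeta-E-\zeta FA^{-1}(\zeta-A)^{-1}B\big)=\chi_A\chi_E-\zeta pq=\chi_M.\qquad∎$$

## 5 The Complete List of Inequalities

### 5.1 The Recursion

An *index triple* $(I,J,K)$ for the type $d$ consists of sets
$$I^\omega\subset\{1,\dots,s_\omega\},\qquad J^\omega\subset\{1,\dots,t_\omega\},\qquad K^\omega\subset\{1,\dots,n_\omega\}$$
of sizes $p_\omega$, $q_\omega$ and $p_\omega+q_\omega$, where $0<\sum_\omega(p_\omega+q_\omega)<n$. Their elements in increasing order are $i^\omega_l$, $j^\omega_l$, $k^\omega_l$. We write $a(I)=\sum_\omega\sum_{i\in I^\omega}a_i^\omega$, and similarly $b(J)$ and $c(K)$.

**Definition 5.1 (Recursive Cone).** The *reduced point* $z(I,J,K)$ is the point of type $d'=(p_\omega,q_\omega)_\omega$ whose three vectors of sign $\omega$ are
$$\big(l-i^\omega_l\big)_l,\qquad \big(l-j_l^\omega+s_{-\omega}-p_{-\omega}\big)_l,\qquad \big(l-k_l^\omega\big)_l.$$
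By recursion on $n$, let $\mathcal H(d)$ be the set of points $z\in\mathcal T$ of type $d$ such that
$$a(I)+b(J)\le c(K)\qquad\text{whenever } z(I,J,K)\in\mathcal H(d').\tag{6}$$

### 5.2 Counting Subspaces

Put $P_\omega=\mathbb C^{s_\omega}$ and $Q_\omega=\mathbb C^{t_\omega}$. For an integral point $z$, let $\mathcal N(z)$ be the multiplicity of $\bigotimes_\omega V_{a^\omega}(P_\omega)\otimes V_{b^\omega}(Q_\omega)$ in
$$\bigotimes_\omega V_{c^\omega}(P_\omega\oplus Q_\omega)\otimes\operatorname{Sym}(P_\omega^*\otimes Q_{-\omega}).\tag{7}$$

**Lemma 5.2.** An integral point $z$ lies in $\mathcal L(d)$ if and only if $\mathcal N(z)>0$.

*Proof.* Neither condition changes when the same integer is added to all the entries, so assume $c\ge0$. Cauchy's formula gives $\operatorname{Sym}(P^*\otimes Q)=\bigoplus_xV_x(P)^*\otimes V_x(Q)$, summed over partitions $x$. The multiplicity of $V_u(P)\otimes V_v(Q)$ in $V_c(P\oplus Q)$ is the Littlewood–Richardson coefficient of $(u,v;c)$. By (K1), $\mathcal N(z)>0$ if and only if (3) has an integral solution. In particular, $\mathcal N(z)>0$ implies $z\in\mathcal L(d)$.

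If $z\in\mathcal L(d)$, then (3) has a rational solution, so $\mathcal N(kz)>0$ for some $k\ge1$. Introduce spaces $W_\omega$ of dimension $n_\omega$ and arrows
$$Q_{-\omega}\to P_\omega,\qquad P_\omega\to W_\omega,\qquad Q_\omega\to W_\omega.$$
This graph has no oriented cycles. By Cauchy's formula, (7) is the multiplicity space of $\bigotimes_\omega V_{c^\omega}(W_\omega)^*$ in the polynomials in these maps. Hence (K3) gives $\mathcal N(z)>0$. ∎

Let $\mathcal F=(\mathcal F_1\subset\dots\subset\mathcal F_k)$ be a complete flag in $\mathbb C^k$, with $\mathcal F_0=0$. The *jump set* of a subspace $V$ consists of the $i$ with $V\cap\mathcal F_i\ne V\cap\mathcal F_{i-1}$. For sets of equal size, $I'\le I$ means $i'_l\le i_l$ for all $l$. The Schubert variety $\Omega_I$ consists of the subspaces whose jump set is $\le I$. Those with jump set exactly $I$ form an affine space. We put $\bar K^\omega=\{n_\omega+1-k:k\in K^\omega\}$.

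A *configuration* consists of complete flags in all the spaces $P_\omega$, $Q_\omega$, $P_\omega\oplus Q_\omega$, together with maps $X^\omega:Q_{-\omega}\to P_\omega$. A family of subspaces $P'_\omega\subset P_\omega$, $Q'_\omega\subset Q_\omega$ is *invariant* if $X^\omega Q'_{-\omega}\subset P'_\omega$ for all $\omega$. Let $Z(I,J,K)$ be the projective variety of invariant families with
$$P'_\omega\in\Omega_{I^\omega},\qquad Q'_\omega\in\Omega_{J^\omega},\qquad P'_\omega\oplus Q'_\omega\in\Omega_{\bar K^\omega}.$$

**Lemma 5.3.**

1. If $z(I,J,K)\in\mathcal L(d')$, then $Z(I,J,K)$ is non-empty for every configuration.
2. For a generic configuration, whenever $Z(I,J,K)$ is non-empty there are $I'\le I$ and $J'\le J$ with $z(I',J',K)\in\mathcal L(d')$.

*Proof.* We use standard Schubert calculus on the product of the Grassmannians of the $P'_\omega$ and $Q'_\omega$. For $I=\{i_1<\dots<i_p\}$ let $\pi(I)$ be the partition $(i_p-p,\dots,i_1-1)$. Let $S_\mu$ denote a Schur polynomial, and let $x^\omega,y^\omega$ be the Chern roots of the duals of the tautological bundles $P'_\omega,Q'_\omega$.

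Integration over $\Omega_{I^\omega}$ extracts the coefficient of $S_{\pi(I^\omega)}(x^\omega)$, and likewise for $J^\omega$. The condition on $P'_\omega\oplus Q'_\omega$ has class $S_{\pi(K^\omega)}(x^\omega,y^\omega)$. Invariance is the vanishing of the sections defined by the $X^\omega$ in the bundles $\operatorname{Hom}(Q'_{-\omega},P_\omega/P'_\omega)$, and such sections generate these bundles. By the dual Cauchy identity, their top Chern classes are
$$\Big(\prod_jy_j^{-\omega}\Big)^{s_\omega-p_\omega}\sum_\xi S_\xi(x^\omega)\,S_\xi(1/y^{-\omega}),\tag{8}$$
where $\xi$ runs over the partitions with $\xi_1\le s_\omega-p_\omega$.

By the theorems of Bertini and Kleiman [12], for a generic configuration every $Z(I,J,K)$ is empty or has the expected dimension
$$\sum_\omega\Big[\operatorname{tr}\pi(I^\omega)+\operatorname{tr}\pi(J^\omega)-\operatorname{tr}\pi(K^\omega)-q_\omega(s_{-\omega}-p_{-\omega})\Big].$$
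This number is zero exactly when $z(I,J,K)$ satisfies the trace equation. In that case the number of points of $Z(I,J,K)$ is the coefficient of $\prod_\omega S_{\pi(I^\omega)}(x^\omega)S_{\pi(J^\omega)}(y^\omega)$ in the product of all the classes (8) and all the $S_{\pi(K^\omega)}(x^\omega,y^\omega)$.

The restriction on $\xi_1$ can be dropped, because only partitions contained in $\pi(I^\omega)$ contribute. Now invert all the variables. This dualizes every representation, and the monomial in Eq. (8) produces the shift in Definition 5.1. Comparison with (7) shows that the coefficient is $\mathcal N(z(I,J,K))$.

Claim 1 now follows from Lemma 5.2 for generic configurations. It extends to all configurations because Grassmannians are compact.

For claim 2, choose minimal $I'\le I$, $J'\le J$ such that $Z(I',J',K)$ is non-empty. By minimality, all its points have jump sets exactly $I',J'$. It is thus a projective variety inside an affine space, and so it is finite. Hence its expected dimension is zero and $\mathcal N(z(I',J',K))>0$. Lemma 5.2 completes the proof. ∎

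### 5.3 Necessity and Sufficiency

**Theorem 5.4.** In both the Hermitian and the general case, for every type $d$,
$$\mathcal S_{\mathbb R}(d)=\mathcal S_{\mathbb C}(d)=\mathcal L(d)=\mathcal H(d).$$
That is, a point is the log-spectrum of a non-singular matrix with a non-singular sample if and only if it satisfies $\operatorname{tr}a+\operatorname{tr}b=\operatorname{tr}c$ and the inequalities (6).

*Proof.* By Theorems 3.2 and 4.1 it suffices to prove $\mathcal L(d)=\mathcal H(d)$. We use induction on $n$. The case $n=1$ is trivial, and we may replace $\mathcal H(d')$ by $\mathcal L(d')$ in Eq. (6).

Let $\Pi_V$ denote the orthogonal projection onto $V$. For a flag $\mathcal F$ and a non-increasing $w\in\mathbb R^k$, put $w_{k+1}=0$ and
$$T(\mathcal F,w)=\sum_{i=1}^k(w_i-w_{i+1})\Pi_{\mathcal F_i}.$$
This Hermitian matrix has spectrum $w$, and every Hermitian matrix has this form. If $V$ has jump set $I$, then
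$$\sum_i(w_i-w_{i+1})\dim(V\cap\mathcal F_i)=w(I).\tag{9}$$
We have $\operatorname{tr}(\Pi_V\Pi_{\mathcal F_i})\ge\dim(V\cap\mathcal F_i)$, with equality for $i=k$. Therefore
$$\operatorname{tr}\big(\Pi_VT(\mathcal F,w)\big)\ge w(I)\qquad\text{for all }V\in\Omega_I.\tag{10}$$
Let $\bar c^\omega$ be $-c^\omega$ in reversed order, so that $\bar c(\bar K)=-c(K)$.

*Necessity.* Let $z$ be given by Eq. (2). Form a configuration from the $X^\omega$ and from flags that represent, in the form $T(\mathcal F,w)$, the matrices with spectra $a^\omega$ and $b^\omega$ in Eq. (2) and the matrices $-H^\omega$. If $z(I,J,K)\in\mathcal L(d')$, Lemma 5.3 provides a family in $Z(I,J,K)$. Add the inequalities (10) for all the subspaces $P'_\omega$, $Q'_\omega$ and $P'_\omega\oplus Q'_\omega$. The terms with $H^\omega$ cancel, and we get
$$a(I)+b(J)-c(K)\le\sum_\omega\Big(\|X^\omega\Pi_{Q'_{-\omega}}\|_F^2-\|\Pi_{P'_\omega}X^\omega\|_F^2\Big).$$
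By invariance, $X^\omega\Pi_{Q'_{-\omega}}=\Pi_{P'_\omega}X^\omega\Pi_{Q'_{-\omega}}$. The right side is therefore at most zero, and $\mathcal L(d)\subset\mathcal H(d)$.

*Sufficiency.* If $t=0$, the list (6) contains all the inequalities $a_i^\omega\le c_i^\omega$, and the trace equation gives $a=c$. The case $s=0$ is the same.Let $s,t\ge1$. Then $\mathcal L(d)$ has interior in $\mathcal T$. In the Hermitian case this follows from Lemma 3.1 and Theorem 3.2. In the general case, average an interior point of the Hermitian cone of the doubled type with its image under the exchange of signs, and apply Lemma 2.3(3). So the convex cone $\mathcal H(d)\supset\mathcal L(d)$ is the closure of its interior. Since $\mathcal L(d)$ is closed, it is enough to realize a point $z$ for which all the inequalities (6) are strict.

Fix a generic configuration. Consider an invariant family that is neither zero nor the whole family of spaces, and let $I,J,\bar K$ be its jump sets. Lemma 5.3 gives $I'\le I$ and $J'\le J$ for which $(I',J',K)$ is on the list. As $a$ and $b$ are non-increasing,
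$$c(K)-a(I)-b(J)\ge c(K)-a(I')-b(J')>0.\tag{11}$$

We construct the matrices in Eq. (2) by minimizing a function of Kempf–Ness type. For a flag with adapted basis $f_1,\dots,f_k$ and an invertible matrix $g$, put
$$\phi_{\mathcal F,w}(g)=\sum_{i=1}^k(w_i-w_{i+1})\log\|gf_1\wedge\dots\wedge gf_i\|.$$
For Hermitian $Y$, the function $\tau\mapsto\phi_{\mathcal F,w}(e^{\tau Y}g)$ is convex, and its derivative at zero is $\operatorname{tr}(Y\,T(g\mathcal F,w))$. Let $y_1<\dots<y_r$ include all the eigenvalues of $Y$, and let $U_h$ be the sum of the eigenspaces for $y_1,\dots,y_h$. The growth rate of $\|e^{\tau Y}f_1\wedge\dots\wedge e^{\tau Y}f_i\|$ is
$$iy_r-\sum_{h<r}(y_{h+1}-y_h)\dim(\mathcal F_i\cap U_h).$$
If $I_h$ is the jump set of $U_h$, Eq. (9) then gives
$$\lim_{\tau\to\infty}\tau^{-1}\phi_{\mathcal F,w}(e^{\tau Y})=y_r\operatorname{tr}w-\sum_{h<r}(y_{h+1}-y_h)\,w(I_h).\tag{12}$$

For $g=(g_\omega,g'_\omega)_\omega\in\prod_\omega GL(P_\omega)\times GL(Q_\omega)$ define, with the flags of the configuration understood,
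$$\Psi(g)=\sum_\omega\Big[\phi_{a^\omega}(g_\omega)+\phi_{b^\omega}(g'_\omega)+\phi_{\bar c^\omega}(g_\omega\oplus g'_\omega)+\tfrac12\big\|g_\omega X^\omega(g'_{-\omega})^{-1}\big\|_F^2\Big].$$
This function is invariant under left multiplication by unitary tuples. By the trace equation it is also invariant under multiplication by a common positive scalar. For every Hermitian tuple $Y$, the function $\Psi(e^{\tau Y})$ is convex in $\tau$.

Let $Y\neq0$ have total trace zero, and let $y_1<\dots<y_r$ be all its eigenvalues, so that $r\ge2$. For each $h<r$, its eigenspaces for the eigenvalues up to $y_h$ form a proper non-zero family. If one of these families is not invariant, the last term of $\Psi(e^{\tau Y})$ grows exponentially, while the other terms are $O(\tau)$. If all of them are invariant, Eqs. (11) and (12) and the trace equation show that $\Psi(e^{\tau Y})$ has a positive limiting slope. In both cases $\Psi(e^{\tau Y})\to\infty$.

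By convexity and the compactness of the unit sphere, $\Psi(e^Y)>\Psi(\mathrm{Id})$ for all traceless $Y$ of sufficiently large norm. By the polar decomposition, $\Psi$ attains its minimum at some $g$. Move the configuration by $g$, and keep the notation $X^\omega$ for the moved maps. Let $A^\omega$, $E^\omega$ and $-H^\omega$ be the matrices $T(\mathcal F,w)$ of the moved flags with the weights $a^\omega$, $b^\omega$ and $\bar c^\omega$. The vanishing of the derivative of $\Psi$ reads
$$A^\omega-H^\omega_{11}+X^\omega(X^\omega)^*=0,\qquad E^\omega-H^\omega_{22}-(X^{-\omega})^*X^{-\omega}=0.$$
This is Eq. (2), so $z\in\mathcal L(d)$. ∎

## 6 Analysis of Nyström Error

The following corollary is immediate from Lemma 2.3 and Theorem 4.3.

**Corollary 6.1.** Fix the dimensions, the rank $n$ and the type. The log-spectra of matrices with a non-singular sample form a convex polyhedral cone. In particular, the moduli in a possible triple of spectra can be raised to a common positive power, and two possible triples can be replaced by their entrywise geometric mean. Given the spectra of $M$ and $A_M$, the exact range of each entry of $b$ is found by two linear programs with $O(n^2)$ variables and constraints.

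From here on $M$ is non-singular. Let $\alpha_i,\beta_j,\sigma_k$ be the singular values of $A_M,E_M,M$ in non-increasing order. In the Hermitian case, let $\alpha_i^\pm,\beta_j^\pm,\sigma_k^\pm$ be the moduli of the eigenvalues of each sign, ordered in the same way. The first non-trivial level of the recursion gives analogues of Weyl's inequalities.

**Corollary 6.2.** For all indices in range,
$$\alpha_i\beta_j\le\sigma_k\sigma_l\qquad\text{if } k\le i,\ \ k<l,\ \ k+l=i+j+2-s.$$
In the Hermitian case,
$$\alpha_i^+\beta_j^-\le\sigma_k^+\sigma_l^-\qquad\text{if } k\le i,\ \ k+l=i+j+1-s_+,$$
and the same holds with the signs exchanged.

*Proof.* For $n=2$ this is Eq. (1). Otherwise use Theorem 5.4. The reduced points are $\big(1-i,\ s-j,\ (1-k,2-l)\big)$ in the first case and $a^+=1-i$, $b^-=s_+-j$, $c^+=1-k$, $c^-=1-l$ in the second. Both satisfy the trace equation. They are given by Eq. (2) with a diagonal $H$ and the scalar $X=\sqrt{i-k}$. ∎

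For example, the negative eigenvalues of the error have modulus at most $\sigma_1^+\sigma_1^-/\alpha^+_{s_+}$ when $s_+\geq1$. Small negative eigenvalues of the sample play no part in this bound.

We now return to the question of [18].

**Corollary 6.3.** Let $2\le s\le n-2$ and $\sigma_1\ge\dots\ge\sigma_n>0$. A pair of positive numbers $(x,y)$ equals $(\sigma_s(A_M),\|M-\hat M\|_2)$ for some $n\times n$ matrix over $\mathbb F$ with these singular values if and only if
$$x\le\sigma_s,\qquad xy\le\sigma_1\sigma_2,\qquad x^2y\le\sigma_1\sigma_2\sigma_{s+1},$$
$$y\ge\sigma_{s+1},\qquad xy\ge\sigma_{n-1}\sigma_n,\qquad xy^2\ge\sigma_s\sigma_{n-1}\sigma_n.$$

*Proof.* The first inequality is interlacing, and the second is Corollary 6.2 with $i=s$ and $j=1$. For the third, take $I=\{s-1,s\}$, $J=\{1\}$ and $K=\{1,2,s+1\}$. The reduced point is $\big((2-s,2-s),\ s-2,\ (0,0,2-s)\big)$. It is given by Eq. (2) with $H=\operatorname{diag}(0,2-s,0)$ and $X=(\sqrt{s-2},0)^T$. Hence $\alpha_{s-1}\alpha_s\beta_1\le\sigma_1\sigma_2\sigma_{s+1}$.

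By Eq. (1), the matrix $M^{-1}$ with its blocks exchanged has the sample $E^{-1}$ and the Schur complement $A^{-1}$. The first three inequalities for this matrix are the last three for $M$.

For the converse, fix $0<x\le\sigma_s$. By Thompson's interlacing theorem [21], there is a real $3\times3$ matrix with singular values $\sigma_1,\sigma_2,\sigma_{s+1}$ whose leading $2\times2$ block has singular values $\max(x,\sigma_{s+1})$ and $x$. By Eq. (1), its Schur complement has modulus
$$\frac{\sigma_1\sigma_2}{x}\min\Big\{1,\frac{\sigma_{s+1}}{x}\Big\}\ \ge\ \sigma_{s+1}.$$
Form its direct sum with a diagonal matrix, placing $\sigma_3,\dots,\sigma_s$ inside the sample and $\sigma_{s+2},\dots,\sigma_n$ outside. This attains the upper boundary of the region at $x$.

The same construction for $M^{-1}$ attains, for every $y\ge\sigma_{s+1}$, the point with $x=\sigma_{n-1}\sigma_ny^{-1}\max\{1,\sigma_s/y\}$. A diagonal matrix attains $(\sigma_s,\sigma_{s+1})$. In logarithmic coordinates the region is the convex hull of all these points, and Corollary 6.1 applies. ∎

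The upper bounds extend by zero padding and continuity to every matrix with a non-singular sample of order $s\ge2$:
$$\|M-\hat M\|_2\le\frac{\sigma_1\sigma_2}{\sigma_s(A_M)}\min\Big\{1,\frac{\sigma_{s+1}}{\sigma_s(A_M)}\Big\}.$$
Unlike Lemma 5.10 and Theorem 5.12 of [18], this bound needs neither a spectral gap nor an assumption on the sample of the truncated SVD. In the setting of Corollary 6.3 it is attained for every spectrum and every possible value of $\sigma_s(A_M)$. The corollary also shows that, for a fixed non-singular spectrum, the log-log plot is confined to a strip of slope $-1$.

## 7 Conclusion and Future Research

We characterized the triples of spectra of a matrix, a non-singular sample and the Nyström error, for singular values and for Hermitian eigenvalues of any inertia. For non-singular matrices the logarithms obey one linear equation and a recursive list of linear inequalities. Other shapes and ranks add only an interlacing condition. For the eigenvalues of non-singular complex matrices with no symmetry, the determinant formula is the only relation.

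The list (6) is not claimed to be irredundant, and it would be useful to identify its facets. Our results describe all possible samples, and they do not provide a new way of selecting one. A natural next problem is the distribution of the log-spectrum inside the cone when the singular vectors are random.

## References

[1] A. Alekseev, E. Meinrenken, C. Woodward, Linearization of Poisson actions and singular values of matrix products, Ann. Inst. Fourier 51 (2001).

[2] V. Baldoni, M. Vergne, M. Walter, Horn conditions for Schubert positions of general quiver subrepresentations, Pure Appl. Math. Q. 19 (2023).

[3] W. Fulton, Young Tableaux, Cambridge University Press, 1997 (background for the Schur polynomial identities and the Schubert calculus of section 5).

[4] A. Cortinovis, D. Kressner, Low-rank approximation in the Frobenius norm by column and row subset selection, arXiv:1908.06059.

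[5] J. Demmel, L. Grigori, A. Rusciano, An improved analysis and unified perspective on deterministic and randomized low-rank matrix approximation, SIAM J. Matrix Anal. Appl. 44 (2023).

[6] H. Derksen, A. Schofield, J. Weyman, On the number of subrepresentations of a general quiver representation, J. London Math. Soc. 76 (2007).

[7] H. Derksen, J. Weyman, Semi-invariants of quivers and saturation for Littlewood–Richardson coefficients, J. Amer. Math. Soc. 13 (2000).

[8] E. N. W. Epperly, D. Kressner, Y. Nakatsukasa, Randomized algorithms in numerical linear algebra for scientific computing, arXiv:2610.38157.

[9] W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, Bull. Amer. Math. Soc. 37 (2000).

[10] A. Horn, Eigenvalues of sums of Hermitian matrices, Pacific J. Math. 12 (1962).

[11] A. D. King, Moduli of representations of finite-dimensional algebras, Quart. J. Math. 45 (1994).

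[12] S. L. Kleiman, The transversality of a general translate, Compositio Math. 28 (1974).

[13] A. A. Klyachko, Stable bundles, representation theory and Hermitian operators, Selecta Math. 4 (1998).

[14] A. A. Klyachko, Random walks on symmetric spaces and inequalities for matrix spectra, Linear Algebra Appl. 319 (2000).

[15] A. Knutson, T. Tao, The honeycomb model of $GL_n(\mathbb C)$ tensor products I: proof of the saturation conjecture, J. Amer. Math. Soc. 12 (1999).

[16] C.-K. Li, R. Mathias, Extremal characterizations of the Schur complement and resulting inequalities, SIAM Review 42 (2000).

[17] C.-K. Li, Y.-T. Poon, Principal submatrices of a Hermitian matrix, Linear Multilinear Algebra 51 (2003).

[18] A. Nemtsov, A. Averbuch, A. Schclar, Matrix compression using the Nyström method, arXiv:1305.0203.

[19] T. Park, Y. Nakatsukasa, Accuracy and stability of CUR decompositions with oversampling, arXiv:2405.06375.

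[20] R. L. Smith, Some interlacing properties of the Schur complement of a Hermitian matrix, Linear Algebra Appl. 177 (1992).

[21] R. C. Thompson, Principal submatrices IX: interlacing inequalities for singular values of submatrices, Linear Algebra Appl. 5 (1972).

[22] E. P. van den Ban, A convexity theorem for semisimple symmetric spaces, Pacific J. Math. 124 (1986).

[23] F. Zhang (ed.), The Schur Complement and Its Applications, Springer, 2005.
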